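# Minimax Local Regret for Online Bilevel Optimization with Hidden Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online bilevel optimization (OBO), a leader and a follower face objectives that change from round to round. Known bounds on local regret without window smoothing are sublinear only when the total change is sublinear, so they are vacuous for a stream driven by $\sin t$. We study streams that depend, in an unknown Lipschitz way, on $k$ unknown frequencies. With one stochastic sample per round, we show that the minimax local regret is $T^{(k+1)/(k+3)}$ up to logarithmic factors. The upper bound is dimension-free and holds for every frequency vector, with no identifiability or Diophantine condition. The lower bound holds even when the frequencies are known, so hiding them costs at most logarithmic factors. The upper bound extends to function-value feedback, with a factor depending on the dimension.

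## 1 Introduction

In bilevel optimization, a leader minimizes a loss that depends on the best response of a follower. In the online version [26, 20], round $t$ brings an outer objective $f_t$ and an inner objective $g_t$. Before observing them, the leader chooses $x_t$ in a closed convex set $\mathcal X\subset\mathbb R^{d_1}$. Its loss function is
$$F_t(x)=f_t(x,y_t^*(x)),\qquad y_t^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g_t(x,y).$$
Since $F_t$ may be nonconvex, performance is measured by local regret, the sum of squared projected gradients.

Nazari et al. [23] observe that averaging the objectives over a window can conceal poor performance on rapidly changing streams, and they study the unsmoothed regret. Their motivating Figure 1 is driven by the coefficients $1+0.5\sin t$ and $1+\sin(t/2)$. Their bounds, and later ones [15, 16, 13], depend on variation budgets such as $V_T=\sum_t\sup_x|F_t(x)-F_{t-1}(x)|$. Oscillating coefficients of this kind make the budgets linear in $T$ (Example B.3). This suggests the following question.

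*What local regret is achievable when the objectives oscillate rapidly, and both the frequencies and their effect on the objectives are unknown?*

Estimating the frequencies first does not suffice, because a frequency may be invisible at every point queried so far. Running one optimizer per candidate is too expensive, because there are $T^{\Omega(k)}$ candidates and they query different points.

| Method | Samples per round | Only function values | Local regret bound | Bound on Example B.3 |
|---|---|---|---|---|
| AOBO [15] | exact oracles | no | $1+V_T$ | $T$ |
| SF²OBO [16] | $\tilde O(T^{2/3})$ | no | $T^{2/3}+V_T+H_{2,T}$ | $T$ |
| SOGD [23] | 1 | no | $T^{1/3}(1+V_T)+T^{2/3}\Psi_T$ | $T^{5/3}$ |
| **LOGD** | 1 | no | $T^{(k+1)/(k+3)}$ | $\sqrt T$ |
| **ZO-LOGD** | 1 | yes | $(d_1+d_2)^{2/(k+3)}T^{(k+1)/(k+3)}$ | $\sqrt T$ |

*Table 1. Bounds as stated in the cited papers and in this one, without constants and logarithms. $H_{2,T}$ is the follower's squared path length, and $\Psi_T$ adds gradient and Hessian variations to it. The last two rows assume $k$ hidden frequencies.*

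**Our Contributions.**

- **Sublinear regret under linear variation.** We introduce Lag-calibrated Online Gradient Descent (LOGD). With $k$ unknown frequencies and an unknown period of at most $P$, its regret is $\tilde O(P^{2/(k+3)}T^{(k+1)/(k+3)})$ (Theorem 2.4). It learns from its own failures which time lags it can safely ignore. A subset-sum argument shows that it fails only polylogarithmically many times.
- **Function-value feedback.** The same guarantee holds with 35 function values per round, at the cost of a factor $(d_1+d_2)^{2/(k+3)}$ (Theorem 3.1).
- **A matching lower bound.** No algorithm improves the dependence on $P$ and $T$, even with known frequencies and any prescribed number of queries to each sample (Theorem 4.1).

## 2 Quasi-Periodic OBO with First- and Inner Second-Order Oracles

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi$ for projection, and $[T]=\{1,\dots,T\}$ with $T\ge2$. For $\theta\in\mathbb R^k$, $\|\theta\|_{\mathbb T}$ is the $\ell_\infty$ distance from $\theta$ to $\mathbb Z^k$; it is zero if $k=0$. Time intervals contain integers only. The constant $C$ may change between lines. It depends only on $k$ and on the constants $\ell,\mu,p,M,L$ below.

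**Stochastic OBO Setting.** The stream is fixed in advance. In round $t$ the learner plays $x_t$, and then an independent sample $\xi_t$ is drawn. The learner may query $f_t(\cdot;\xi_t)$ and $g_t(\cdot;\xi_t)$ during that round only. Given numbers $\alpha_t>0$, the regret of [23] is
$$\mathrm{BL\text{-}Reg}_T=\mathbb E\sum_{t=1}^T\big\|\mathcal P_{\alpha_t}(x_t;\nabla F_t(x_t))\big\|^2,\qquad \mathcal P_\alpha(x;w)=\frac{x-\Pi_{\mathcal X}(x-\alpha w)}{\alpha}.$$

**Assumption 2.1.** Each $g_t$ is $\mu$-strongly convex in $y$. For every sample, the maps $f_t$, $\nabla f_t$, $\nabla g_t$ and $\nabla^2g_t$ are $\ell$-Lipschitz in $(x,y)$. Sample derivatives are unbiased, and $\nabla_yg_t(x,y;\xi_t)$ has variance at most $\sigma_g^2$.

**Assumption 2.2.** On $\mathcal X$ we have $|F_t|\le M$ and $\|y_t^*\|\le p$, where $p\ge\ell/\mu$.

Apart from the bound on $y_t^*$, these conditions are assumed in [23].

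Let $\mathcal Z$ be the ball of radius $p$ in $\mathbb R^{d_2}$, and let $\mathcal U=\mathcal X\times\mathcal Z\times\mathcal Z$. For $u=(x,y,v)\in\mathcal U$, we collect the three search directions of [10, 23] into one field:
$$D_t(u)=(D_t^x,D_t^y,D_t^v)=\big(\nabla_xf_t+\nabla^2_{xy}g_t\,v,\ \ \nabla_yg_t,\ \ \nabla_yf_t+\nabla_y^2g_t\,v\big).$$
There is a constant $\sigma\ge1$, depending only on $\ell,p,\sigma_g$, such that the sample field satisfies
$$\mathbb E\|D_t(u;\xi_t)\|^2\le\sigma^2,\qquad \mathbb E\|D_t(u;\xi_t)-D_t(u';\xi_t)\|^2\le\sigma^2\|u-u'\|^2.\tag{1}$$

**Assumption 2.3 (Hidden frequencies).** There are an unknown $\omega\in\mathbb R^k$ and an unknown positive integer $P_*\le P$ such that
$$\sup_{u\in\mathcal U}\|D_s(u)-D_t(u)\|\le L\,\|(s-t)\omega\|_{\mathbb T}\qquad\text{whenever }s,t\in[T]\text{ and }P_*\mid s-t.$$

The learner knows $T$, $k$, $P\le T$, $L\ge1$ and the constants in Assumptions 2.1–2.2. The main case is $P=1$. The case $k=0$ describes arbitrary periodic streams.

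**Building Blocks.** For a direction $\hat D$ and the constant step size $\gamma$ of Lemma B.2, let
$$\mathrm{step}(u,\hat D)=\big(\Pi_{\mathcal X}(x-\gamma\hat D^x),\ \Pi_{\mathcal Z}(y-\hat D^y/\ell),\ \Pi_{\mathcal Z}(v-\hat D^v/\ell)\big).$$
That lemma also supplies a constant $c_1$. Set $c_2=2+2c_1$ and $\lambda=\lceil(2k+8)\log_2T\rceil$.

The *clipped mean at level $\varsigma$* of $n$ vectors is the average of their projections onto the ball of radius $\varsigma\sqrt{n/\lambda}$.

A *probe* $a$ is either a point $u$ with radius $r_a=1$, or a pair $(u,u')$ with a radius $r_a\ge\|u-u'\|$. Its *signal* $h_a(t)$ is $D_t(u)$ or $D_t(u)-D_t(u')$, respectively. By (1), the sample signal $h_a(t;\xi_t)$ has second moment at most $\sigma^2r_a^2$.

To each *scale* $\epsilon=2^{-j}$, $j\ge0$, we attach
$$\delta=\frac{\epsilon}{50\lambda^3},\qquad m=\Big\lceil\frac{2L}{\delta}\Big\rceil,\qquad R=\Big\lceil\frac{64c_2\sigma^2\lambda^2}{\epsilon\delta^2}\Big\rceil,\qquad \bar W_j=2^{\lceil\log_2(RPm^k)\rceil}.\tag{2}$$
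Only scales with $\bar W_j\le T$ are used. There are at most $\lambda$ of them.

A *clock* is a pair $\kappa=(P',\omega')$ with $P'\in[P]$ and $\omega'\in T^{-2}\mathbb Z^k\cap[0,1)^k$. At a given scale, a clock determines the following objects.

- **Phases.** Split $[0,1)^k$ into $m^k$ equal half-open boxes. The phase of an integer $t$ consists of $t\bmod P'$ and the box containing $t\omega'\bmod1$.
- **Returns.** A return is a multiple $q$ of $P'$ with $\|q\omega'\|_{\mathbb T}\le1/m$. We write $B_\kappa$ for the set of the $R$ smallest positive returns.

LOGD groups rounds into *cells* and treats each cell as a stationary problem. Algorithm 1 solves that problem, and raises an alarm if the data contradict stationarity.

---

**Algorithm 1: Cell solver at scale $\epsilon$.** It acts only in the rounds of its cell.

For $\eta=1,\frac12,\dots,\epsilon$, start from a fixed $u_0\in\mathcal U$ and repeat S1–S3 for $i=0,1,\dots$

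**S1.** If $1/\eta$ divides $i$, let $a_i$ be the point probe $u_i$. Otherwise let $i'$ be $i$ minus the largest power of two dividing $i$, and let $a_i=(u_i,u_{i'})$ with radius $\max\{\eta,\|u_i-u_{i'}\|\}$. If $r_{a_0}^2+\dots+r_{a_i}^2>c_2/\eta$, raise an alarm. Otherwise record $a_i$.

**S2.** Sample $h_{a_i}$ in the next $\lceil16\sigma^2\lambda^3r_{a_i}^2/\eta^2\rceil$ rounds. Let $\hat D_i$ be the clipped mean at level $\sigma r_{a_i}$, with $\hat D_{i'}$ added if $a_i$ is a pair.

**S3.** Set $u_{i+1}=\mathrm{step}(u_i,\hat D_i)$. If $\|u_{i+1}-u_i\|^2\le2c_1\eta^2$, issue the *certificate* $(u_i,\hat D_i,\eta)$, record the point probe $u_i$, and move to the next $\eta$.

In addition, perform S4 in every round of the cell, including those after the loops end.

**S4.** Let $(u,\hat D,\eta)$ be the latest certificate from an earlier round. If there is none, just play the $x$-part of $u_0$. Otherwise play the $x$-part of $\mathrm{step}(u,\hat D)$ and sample $D_t(u)$. For each clock, consider the $n$ such samples taken under this certificate in the phase of $t$. Raise an alarm if their clipped mean at level $\sigma$ is farther than $3\eta+4\sigma\sqrt{\lambda/n}$ from $\hat D$.

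---

The list $\mathcal A$ of probes recorded in one cell always satisfies
$$\sum_{a\in\mathcal A}r_a^2\le4c_2/\epsilon.\tag{3}$$
Algorithm 2 builds the cells from a function $\rho(q)$, which records how much the signals examined so far change under a time shift by $q$.

---

**Algorithm 2: LOGD.** Each scale keeps a length $W$, initially $\bar W_j$, and a function $\rho$ on $(-W,W)$, initially zero.

**S1. Control.** The smallest scale that is not paused controls the round. If there is none, play any point.

**S2. Windows.** If the controlling scale has no open window in round $t_0+1$, it opens $I=(t_0,t_0+W]\cap[T]$. It draws independent $E_c\sim\mathrm{Exp}(1)$ for $c\in I$, and assigns each $t\in I$ to the *center*
$$c(t)=\arg\min_{c\in I}\{\rho(t-c)-8\delta E_c\}.$$
Rounds with the same center form a cell, which runs a fresh copy of Algorithm 1. The window closes at the end of $I$, at its first alarm, or when a smaller scale takes control.

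**S3. Pause.** After an alarm, the scale is paused through round $t_0+7W$. Let $\mathcal A$ be the list of the cell that raised the alarm. In every round LOGD draws $j$ uniformly from $\{0,\dots,\lambda-1\}$. If scale $2^{-j}$ is paused, it draws one probe from its list, with probability proportional to $r_a^2$, and samples its signal. Put
$$\pi_a=\frac{r_a^2}{\lambda\sum_{a'\in\mathcal A}r_{a'}^2},\qquad Y_a(t)=\frac{\mathbf 1\{a\text{ is drawn in round }t\}}{\pi_a}\,h_a(t;\xi_t).$$

**S4. Calibration.** At the end of the pause, consider all $a\in\mathcal A$ and all clocks with $\max B_\kappa\le W$. For $s\in(t_0+W,t_0+6W]$, let $\hat h_{a,\kappa}(s)$ be the clipped mean of $\{Y_a(s+q):q\in B_\kappa\}$ at level $2\sigma\sqrt{c_2\lambda/\epsilon}$. With $I'=(t_0+2W,t_0+5W]$, update
$$\rho(q)\leftarrow\max\Big\{\rho(q),\ \max_{a,\,\kappa,\,s\in I'}\|\hat h_{a,\kappa}(s+q)-\hat h_{a,\kappa}(s)\|\Big\}.\tag{4}$$
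If this was the scale's $\lambda$-th alarm at the current length, set $W\leftarrow\lceil W/2\rceil$ and $\rho\leftarrow0$.

---

Each round uses one sample and at most five evaluations of the sample field.

**Theorem 2.4.** *Under Assumptions 2.1–2.3, for every choice of $\alpha_t>0$, LOGD guarantees*
$$\mathrm{BL\text{-}Reg}_T\le C\,(P\sigma^2)^{\frac2{k+3}}\,T^{\frac{k+1}{k+3}}\,\log^9T.$$

**Remark 2.5 (Special cases).** For $k=0$ and $P=1$ we recover the stationary rate $\tilde O(T^{1/3})$. An unknown period gives $\tilde O(P^{2/3}T^{1/3})$. One unknown frequency gives $\tilde O(\sqrt T)$. The constant does not depend on $\omega$, so resonant and very slow frequencies are included.

## 3 Quasi-Periodic OBO with Zeroth-Order Oracles

Suppose that only values of $f_t(\cdot;\xi_t)$ and $g_t(\cdot;\xi_t)$ are available. Let $d=d_1+d_2$. Once per round, draw $\zeta$ and $\zeta'$ uniformly from the unit spheres of $\mathbb R^d$ and $\mathbb R^{d_2}$.

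Write $\Delta_w\phi(z)=(\phi(z+\varrho w)-\phi(z))/\varrho$. ZO-LOGD is LOGD with $\sigma^2$ replaced by $d\sigma^2$ and the sample field replaced by
$$(\tilde D^x,\tilde D^v)=d\,\big(\Delta_\zeta f_t+\Delta_\zeta\Delta_{(0,v)}g_t\big)\,\zeta,\qquad \tilde D^y=d_2\,\big(\Delta_{(0,\zeta')}g_t\big)\,\zeta'.\tag{5}$$
All differences are taken at $z=(x,y)$ with the sample $\xi_t$. Formula (5) uses seven function values.

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold, with the Lipschitz conditions valid within distance one of $\mathcal X$. Let $\varrho=c_0/(dT^2)$ for a sufficiently small $c_0=c_0(\ell,p)>0$. Then ZO-LOGD guarantees*
$$\mathrm{BL\text{-}Reg}_T\le C\,(Pd\sigma^2)^{\frac2{k+3}}\,T^{\frac{k+1}{k+3}}\,\log^9T.$$

## 4 A Matching Lower Bound

LOGD spends about $\epsilon^{-3}$ samples on each of about $P\epsilon^{-k}$ phases. One might hope to do better by sharing work between phases with similar objectives. In the worst case this is impossible.

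**Theorem 4.1.** *There is a universal $c_0>0$ with the following property. Let $k\ge0$, $1\le P\le T$, $Q\ge1$ and $\alpha_t\in(0,1]$. There are a compact convex set $\mathcal X$ and a vector $\omega$ such that every randomized algorithm making at most $Q$ queries per round in $\mathcal X\times\mathbb R$ has*
$$\mathrm{BL\text{-}Reg}_T\ge c_0\,P^{\frac2{k+3}}\,T^{\frac{k+1}{k+3}}$$
*on some stream satisfying Assumptions 2.1–2.3 with this $\omega$, with $P_*=P$, and with universal constants. Queries may be adaptive, and each may reveal the values and all existing derivatives of the current sample functions.*

The dimension of $\mathcal X$ grows with $T$, as is usual for dimension-free lower bounds.

## 5 Conclusion

We determined, up to logarithmic factors, the dimension-free minimax local regret of stochastic OBO on quasi-periodic streams. Each frequency multiplies the sample complexity by $1/\epsilon$, whether or not the learner knows it. The result concerns oracle complexity: LOGD needs $T^{O(k+1)}$ vector operations and upper bounds on $k$, $L$ and $P$. We have not optimized the logarithms, and we do not claim that the dimension factor in Theorem 3.1 is optimal.

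## A Related Work

**OBO.** Window-smoothed local regret was introduced in [14] and applied to bilevel problems in [26, 20, 6]. The unsmoothed stochastic model is that of [23]. With exact oracles, [15] obtains regret $O(1+V_T)$ and a matching lower bound. Hessian-free methods appear in [16], and composite single-level problems in [13]. These unsmoothed guarantees all use variation budgets in the tradition of [5].

**Periodic Environments.** The closest question is that of Chen, Wang and Wang [9]. They obtain sublinear regret under linear variation for finitely many arms with unknown integer periods, which they first identify by spectral analysis. Gaussian process bandits with a known period are studied in [7], and bandits driven by unknown oscillators in [17]. Time-varying optimization has been studied with a given model of the dynamics [4], and with costs that are linear in known features and have unknown parameter dynamics [27]. Here the objectives are nonconvex and nonparametric, and the frequencies need not be identifiable.

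**Techniques.** Algorithm 1 uses recursive variance reduction [11], arranged along a binary tree as in [3, 2]. Clustering by exponential shifts is due to [22], and the count in Lemma C.6 follows [21]. Comparing shift-invariant smoothers is an idea from adaptive estimation [12, 18]. Lemma C.4 uses the standard size bound for dissociated sets [25]. The lower bound follows the hidden-chain approach of [8, 1], with a different chain whose individual samples are smooth. Our main new ingredient is the calibration (4), together with the bound on how often it is needed.

## B Additional Preliminaries

### B.1 Preliminary Lemmas

**Lemma B.1.** *Let $X_1,\dots,X_n$ be independent vectors with $\mathbb E\|X_i\|^2\le\varsigma^2$. With probability at least $1-2e^{-\lambda}$, their clipped mean at level $\varsigma$ is within $3\varsigma\sqrt{\lambda/n}$ of $\frac1n\sum_i\mathbb EX_i$.*

*Proof.* We use Bernstein's inequality in Hilbert space [24]. If $Z_i$ are independent and centered, with $\|Z_i\|\le b$ and $\sum_i\mathbb E\|Z_i\|^2\le V$, then $\|\sum_iZ_i\|\le\sqrt{2V\lambda}+2b\lambda/3$ with probability at least $1-2e^{-\lambda}$.

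Let $\tau=\varsigma\sqrt{n/\lambda}$. Apply the inequality to the centered clipped vectors, with $b=2\tau$ and $V=n\varsigma^2$. Clipping shifts each expectation by at most $\mathbb E(\|X_i\|-\tau)_+\le\varsigma^2/(4\tau)$. Finally, $\sqrt2+\frac43+\frac14<3$. ∎

**Lemma B.2.** *There are constants $\gamma,c_1>0$, depending only on $\ell,\mu,p,M$, such that the following hold for every $t$.*

*(a) If $u_{i+1}=\mathrm{step}(u_i,\hat D_i)$ and $\|\hat D_i-D_t(u_i)\|\le2\eta$ for $0\le i<n$, then*
$$\sum_{i<n}\|u_{i+1}-u_i\|^2\le c_1(1+n\eta^2).$$

*(b) If $u^+=(x^+,y^+,v^+)=\mathrm{step}(u,\hat D)$, then for all $\alpha>0$,*
$$\|\mathcal P_\alpha(x^+;\nabla F_t(x^+))\|\le C\big(\|u^+-u\|+\|\hat D-D_t(u)\|\big).$$

*Proof.* We drop the index $t$. Let $v^*(x)=-(\nabla_y^2g)^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. Then $v^*(x)\in\mathcal Z$. Implicit differentiation shows that $y^*$ is $(\ell/\mu)$-Lipschitz and that $\nabla F(x)=D^x(x,y^*(x),v^*(x))$ [19]. The maps $v^*$ and $\nabla F$ are sums of products of bounded Lipschitz maps, so they are bounded and $C$-Lipschitz.

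Put $\nu=\mu/\ell$, $K=2(1+p)/\nu$, $\mathcal E=\|\hat D-D(u)\|$, and
$$\vartheta=\vartheta(u)=K\|y-y^*(x)\|+\|v-v^*(x)\|.$$
Since $\mu I\preceq\nabla_y^2g\preceq\ell I$ and projections are nonexpansive,
$$\begin{aligned}\|y^+-y^*(x)\|&\le(1-\nu)\|y-y^*(x)\|+\mathcal E/\ell,\\ \|v^+-v^*(x)\|&\le(1-\nu)\|v-v^*(x)\|+(1+p)\|y-y^*(x)\|+\mathcal E/\ell.\end{aligned}$$
Hence $\vartheta(x,y^+,v^+)\le(1-\nu/2)\vartheta+C\mathcal E$. The triangle inequality then gives
$$\|y^+-y\|+\|v^+-v\|\le C(\vartheta+\mathcal E),\qquad\vartheta\le C(\|u^+-u\|+\mathcal E).\tag{6}$$
By Lipschitz continuity of $y^*$ and $v^*$ and Young's inequality,
$$\vartheta(u^+)^2\le(1-\nu/2)\vartheta^2+C\big(\mathcal E^2+\|x^+-x\|^2\big).$$
We also have $\langle\hat D^x,x^+-x\rangle\le-\|x^+-x\|^2/\gamma$ and $\|\hat D^x-\nabla F(x)\|\le C(\vartheta+\mathcal E)$. Smoothness of $F$ therefore gives
$$F(x^+)\le F(x)-(1/\gamma-C)\|x^+-x\|^2+\tfrac\nu4\vartheta^2+C\mathcal E^2.$$
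The constants so far do not depend on $\gamma$. For a small enough $\gamma$, the function $\Phi=F+\vartheta^2$ satisfies
$$\Phi(u^+)\le\Phi(u)-\|x^+-x\|^2-\tfrac\nu4\vartheta^2+C\mathcal E^2.$$
Since $\Phi$ is bounded on $\mathcal U$, summing and using (6) proves (a).

For (b), let $w=\hat D^x+(x^+-x)/\gamma$. The vector $-w$ is normal to $\mathcal X$ at $x^+$, so $\mathcal P_\alpha(x^+;w)=0$. The map $\mathcal P_\alpha(x^+;\cdot)$ is nonexpansive. Thus the left side of (b) is at most $\|\nabla F(x^+)-w\|\le C(\|x^+-x\|+\vartheta+\mathcal E)$. Now apply (6). ∎

We call $\|\mathcal P_{\alpha_t}(x_t;\nabla F_t(x_t))\|^2$ the *loss* of round $t$. It is always at most $\|\nabla F_t(x_t)\|^2\le C$.

### B.2 Examples Illustrating the Frequency Condition

**Example B.3.** Let $\mathcal X=[-1,1]$, $g_t=(y-x)^2/2$ and $f_t=\sqrt{1+(y-\sin t)^2}$. Assumption 2.3 holds with $k=P=1$. Since $\sum_t(\sin t-\sin(t-1))^2=\Theta(T)$, both $V_T$ and the gradient variation are $\Theta(T)$.

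For $\alpha_t\le1$, the loss is at least $(x_t-\sin t)^2/5$. Every method with $\sum_t\mathbb E(x_{t+1}-x_t)^2=o(T)$ therefore has linear regret.

**Example B.4.** Suppose time enters $D_t$ in a Lipschitz way through $1+0.5\sin t$ and $1+\sin(t/2)$, the coefficients in [23, Figure 1]. Then Assumption 2.3 holds with $k=P=1$ and $\omega=1/(4\pi)$. An additional Lipschitz dependence on $t/T$ counts as one more frequency, namely $1/(2T)$.

## C Proof of the Regret Bound for LOGD

**Proof Roadmap.** Lemmas C.1 and C.2 describe the true clock and the sampling errors. Lemma C.3 shows that every alarm exposes a lag that $\rho$ underestimates. Lemma C.4 shows that these lags have distinct subset sums, so there are few alarms. Lemmas C.5 and C.6 bound the loss in one window. We then sum over the scales.

### C.1 Bounds on the Clock and the Sampling Errors

The *true clock* is $\kappa_*=(P_*,\omega_*)$, where $\omega_*$ is a grid point with $\|\omega-\omega_*\|_{\mathbb T}\le T^{-2}$. From now on, phases and returns refer to this clock, at the scale under discussion. Two rounds in the same phase differ by a return. Let $q_*=\max B_{\kappa_*}$.

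**Lemma C.1.** *At every scale in use:*

*(a) If $s,t\in[T]$ differ by a return, then $\sup_u\|D_s(u)-D_t(u)\|\le\delta$. In particular, $\|h_a(s)-h_a(t)\|\le2\delta$ for every probe $a$.*

*(b) $q_*\le\bar W_j$.*

*(c) An interval of length $W\ge q_*$ meets at most $2\cdot3^kW/R$ phases.*

*Proof.* (a) This is immediate for $k=0$. For $k\ge1$ we have $m\le T$, so Assumption 2.3 gives the bound $L(1/m+1/T)\le\delta$.

(b) There are at most $Pm^k$ phases, so one of them contains $R+1$ of the integers $0,\dots,RPm^k$. Subtracting the smallest gives $R$ positive returns.

(c) Choose one $t$ from each phase that meets the interval. The $R$ integers in $t+B_{\kappa_*}$ lie in a common interval of length $2W$. Each has the same residue as $t$, and its box equals or is cyclically adjacent to that of $t$. So each integer is counted at most $3^k$ times. ∎

Call the history *accurate* if the following two conditions hold so far:

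- Every $E_c$ is at most $\lambda$.
- Every clipped mean of $n$ terms at level $\varsigma$ is within $4\varsigma\sqrt{\lambda/n}$ of the average of the corresponding signal values.

In an accurate history, each clipped mean in S2 of Algorithm 1 has error at most $\eta/\lambda$. By (2), we also have
$$\Big\|\hat h_{a,\kappa}(s)-\frac1R\sum_{q\in B_\kappa}h_a(s+q)\Big\|\le\delta.\tag{7}$$

**Lemma C.2.** *The entire history is accurate with probability at least $1-1/T$.*

*Proof.* Condition on the history at the start of a batch, at the issue of a certificate, or at an alarm. For each associated clipped mean, the probe and the rounds it would use are now fixed. Its terms are therefore independent. We define these terms even if the window later closes early.

Their second moments are at most the squared level. For $Y_a(t)$, this follows from $\sigma^2r_a^2/\pi_a\le4c_2\sigma^2\lambda/\epsilon$, by (3).

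There are at most $T$ conditioning times of each kind and at most $T^{2k+1}$ clocks. A list holds at most $4c_2\epsilon^{-3}\le T$ probes. So we need to control at most $3T^{2k+4}$ means and $T^2$ variables $E_c$. By Lemma B.1, the failure probability is at most $7T^{2k+4}e^{-\lambda}\le1/T$. ∎

### C.2 Bounds on the Number of Alarms

**Lemma C.3.** *Suppose the history is accurate and the cell with center $c$ raises an alarm. Then there are a recorded probe $a$ and a round $c+q$ of the cell such that*
$$\rho(q)\le8\lambda\delta\qquad\text{and}\qquad\|h_a(c+q)-h_a(c)\|>\epsilon/\lambda.\tag{8}$$

*Proof.* Every round $t$ of the cell prefers the center $c$ to the center $t$. Since $\rho(0)=0$, this gives $\rho(t-c)\le8\delta E_c\le8\lambda\delta$.

Suppose that $\|h_a(t)-h_a(c)\|\le\epsilon/\lambda$ for all recorded $a$ and all $t$ in the cell. We show that no alarm can occur.

Each $\hat D_i$ is a sum of at most $1+\log_2(1/\eta)\le\lambda$ clipped means. Each mean is within $2\eta/\lambda$ of its signal at time $c$, and these signals telescope to $D_c(u_i)$. Hence
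$$\|\hat D_i-D_c(u_i)\|\le2\eta.\tag{9}$$

*No alarm in S1.* Suppose the solver reaches an index $i\ge1$. Its earlier steps all failed the stopping test. Lemma B.2(a), applied at time $c$, gives
$$2c_1\eta^2i<\sum_{\iota<i}\|u_{\iota+1}-u_\iota\|^2\le c_1(1+i\eta^2).$$
So $i<\eta^{-2}$, and the sum is at most $2c_1$. In particular, at most $1/\eta$ of $a_0,\dots,a_i$ are point probes.

For each $2^l<1/\eta$, the pair probes spanning $2^l$ steps cover disjoint sets of steps. By Cauchy–Schwarz, their squared distances sum to at most $2^l\cdot2c_1$. Thus
$$\sum_{\iota\le i}r_{a_\iota}^2\le\frac1\eta+i\eta^2+\frac{2c_1}{\eta}\le\frac{c_2}{\eta}.$$
The bound is trivial for $i=0$.

*No alarm in S4.* The point $u$ of a certificate is a recorded probe. Each tested mean is therefore within $4\sigma\sqrt{\lambda/n}+\epsilon/\lambda$ of $D_c(u)$. By (9), it passes the test.

This contradicts the alarm. ∎

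**Lemma C.4.** *While the history is accurate, each scale has $W\ge q_*$ and raises at most $\lambda^2$ alarms.*

*Proof.* Let $W_*$ be the least power of two with $W_*\ge q_*$. By Lemma C.1(b), $W_*\le\bar W_j$. We show that fewer than $\lambda$ alarms occur at length $W=W_*$. Then $W$ never drops below $W_*$. At most $\lambda$ lengths are used, each with at most $\lambda$ alarms, which proves the lemma.

Suppose that $\lambda$ alarms occur at this length. Let $q_1,\dots,q_\lambda\in(-W,W)\setminus\{0\}$ be their lags from Lemma C.3, in chronological order. Since $2^\lambda>2\lambda T$, two subsets have the same sum. This gives a nontrivial relation
$$\sum_i\varepsilon_iq_i=0,\qquad\varepsilon_i\in\{-1,0,1\}.$$
Let $i$ be the first index with $\varepsilon_i\ne0$, and change signs so that $\varepsilon_i=1$. A later index also appears, so the calibration after alarm $i$ was completed.

Let $t_0,c,a,I'$ belong to alarm $i$, and write $\hat h=\hat h_{a,\kappa_*}$. This function takes part in (4) because $q_*\le W$. At a fixed length, $\rho$ only increases. Applying the first inequality of (8) to each later alarm $i'$ gives
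$$\|\hat h(s+q_{i'})-\hat h(s)\|\le8\lambda\delta\qquad\text{for all }s\in I'.\tag{10}$$

We now walk from $q_i$ to $0$ using the steps $\varepsilon_{i'}q_{i'}$ with $i'>i$, each at most once. The unused steps always sum to minus the current position. So at a nonzero position we can take a step of the opposite sign. This keeps the walk inside $(-W,W)$, and it reaches $0$ in fewer than $\lambda$ steps.

Since $W/2<q_*\le W$, there is $n\le7$ such that $s=c+nq_*$ lies in $(t_0+3W,t_0+4W]$. The walk translated by $s$ stays in $I'$, so (10) yields
$$\|\hat h(s+q_i)-\hat h(s)\|\le8\lambda^2\delta.$$
By (7) and Lemma C.1(a), $\hat h$ is within $3\delta$ of $h_a$. Each shift by $q_*$ changes $h_a$ by at most $2\delta$. Therefore
$$\|h_a(c+q_i)-h_a(c)\|\le8\lambda^2\delta+6\delta+28\delta<50\lambda^2\delta=\epsilon/\lambda.$$
This contradicts (8). ∎

### C.3 Bounds on the Loss in a Window

For a window, let $Z$ be the number of pairs (cell, phase) with nonempty intersection.

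**Lemma C.5.** *If the history is accurate, the total loss while a window is open is at most $C(W\epsilon^2+\sigma^2\lambda^3Z/\epsilon)$.*

*Proof.* Fix a cell, a phase and a certificate $(u,\hat D,\eta)$. Suppose they account for $n+1$ played rounds. If $n=0$, their loss is at most $C$.

If $n\ge1$, the test in S4 passed after the $n$-th of these rounds. Accuracy and Lemma C.1(a) give, for each of the $n+1$ rounds,
$$\|\hat D-D_t(u)\|\le3\eta+8\sigma\sqrt{\lambda/n}+\delta.$$
By Lemma B.2(b), their total loss is at most $C((n+1)\eta^2+\sigma^2\lambda)$. A cell issues at most $1/\epsilon$ certificates, so the second terms sum to at most $C\sigma^2\lambda Z/\epsilon$.

For the first terms, the budget in S1 limits the run at accuracy $\eta$ to $17c_2\sigma^2\lambda^3\eta^{-3}$ rounds. During that run, the certificate in force has accuracy $2\eta$. When $\eta=1$ there is no certificate, and each loss is at most $C$. Summing over $\eta$ gives $C\sigma^2\lambda^3/\epsilon$ per cell, and there are at most $Z$ cells. All remaining rounds use a certificate of accuracy $\epsilon$ and contribute at most $CW\epsilon^2$. ∎

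**Lemma C.6.** *Given an accurate history before a window opens, $\mathbb EZ\le CW/R$.*

*Proof.* Suppose $q,q'\in(-W,W)$ differ by a return. For every clock $\kappa$ used in (4), inequality (7) and Lemma C.1(a) give
$$\|\hat h_{a,\kappa}(s+q)-\hat h_{a,\kappa}(s+q')\|\le4\delta.$$
This holds for wrong clocks too, because averaging over $B_\kappa$ commutes with time shifts. Taking maxima gives $|\rho(q)-\rho(q')|\le4\delta$.

Fix a phase and a round $t\in I$ in it. Give each $c\in I$ the score $E_c-\rho(t-c)/(8\delta)$. Replacing $t$ by another round of the phase changes every score by at most $1/2$. So any center chosen by the phase has a score within $1$ of the best score for $t$.

For every real $b$, we have $\Pr(E_c\ge b-1)\le e\Pr(E_c\ge b)$. Conditioning on the other shifts shows that $c$ is within $1$ of the best with probability at most $e\Pr(c(t)=c)$. Summing over $c$, the phase meets at most $e$ cells in expectation. Lemmas C.4 and C.1(c) finish the proof. ∎

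### C.4 Proof of Theorem 2.4

By (2), up to constants,
$$\bar W_j\asymp P\sigma^2\lambda^{3k+8}\,2^{j(k+3)}.\tag{11}$$
If $\bar W_0>T$, the trivial bound $CT$ proves the theorem. Otherwise let $J$ be the last index in use, so that $\bar W_J\le T<\bar W_{J+1}$.

Consider the windows that scale $2^{-j}$ opens while the history is accurate. We claim that their lengths $W$ sum to at most $9\lambda^3\bar W_{j+1}$. Set the last window aside, and split the others into two groups.

- *Windows that run their full length.* If $j<J$, they lie within pauses of scale $2^{-j-1}$. By Lemma C.4, these pauses total at most $7\lambda^2\bar W_{j+1}$ rounds. If $j=J$, the windows total at most $T<\bar W_{J+1}$ rounds.
- *Windows that close early.* Each is closed by an alarm of its own scale or by the end of a smaller scale's pause. By Lemma C.4, there are at most $\lambda^3$ such windows.

Every window has $W\le\bar W_j$, which proves the claim.

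Since $R\ge\sigma^2\lambda^3\epsilon^{-3}$, Lemma C.6 shows that the bound of Lemma C.5 has conditional expectation at most $CW\epsilon^2$.

In an accurate history, at most $7\lambda^2\bar W_0$ rounds have no controlling scale. By Lemma C.2, inaccurate histories contribute at most $C$ to the regret. The tower property and (11) now give
$$\mathrm{BL\text{-}Reg}_T\le C+C\lambda^2\bar W_0+C\lambda^3\sum_{j=0}^J4^{-j}\bar W_{j+1}\le C\lambda^34^{-J}T.$$
Finally, $T<\bar W_{J+1}$ and (11) imply $4^{-J}\le C\lambda^6(P\sigma^2/T)^{2/(k+3)}$. ∎

## D Proof of the Regret Bound for ZO-LOGD

Define an ideal sample field by
$$(\bar D^x,\bar D^v)=d\,\zeta\zeta^\top(D_t^x,D_t^v)(u;\xi_t),\qquad\bar D^y=d_2\,\zeta'\zeta'^\top D_t^y(u;\xi_t).$$
We have $\mathbb E[d\,\zeta\zeta^\top]=I$ and $\mathbb E\|d\,\zeta\zeta^\top w\|^2=d\|w\|^2$, and likewise for $\zeta'$. So the ideal field is unbiased and satisfies (1) with $d\sigma^2$ in place of $\sigma^2$.

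Since $(D_t^x,D_t^v)=\nabla f_t+\nabla^2g_t\cdot(0,v)$, the Lipschitz conditions give $\|\tilde D-\bar D\|\le Cd\varrho$. Clipping is nonexpansive, and $1/\pi_a\le4c_2\lambda\epsilon^{-3}\le T$. Replacing $\bar D$ by $\tilde D$ therefore changes each clipped mean by at most $Cd\varrho T$. This is at most $1/T$ when $c_0$ is small.

Every level satisfies $\varsigma\ge\epsilon\ge T^{-1/3}$, so $\varsigma\sqrt{\lambda/n}\ge1/T$. The perturbation thus fits between the constant $3$ in Lemma B.1 and the constant $4$ in the definition of accuracy, and Lemma C.2 remains valid.

The rest of Appendix C uses the samples only through accuracy. This proves Theorem 3.1. ∎

## E Proof of the Lower Bound

**Proof Roadmap.** We build a chain of $n$ links. Each of $N$ residue classes of rounds has its own hidden key for each link, and any one key opens the link for all classes. This keeps the gradients of all classes uniformly close (Lemma E.1). No point is nearly stationary until the last link opens (Lemma E.2). Finding a key takes more than $n^2$ samples from a single class, and hence about $Nn^2$ rounds.

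### E.1 The Hard Stream

Set
$$n=\lceil(T/P)^{1/(k+3)}\rceil,\qquad N=Pn^k,\qquad\epsilon=\frac1{4n},\qquad b=\lceil32\ln(2NnT(Q+1))\rceil.$$
Let $\mathcal X$ be a product of unit balls of $\mathbb R^b$, with one block $x_{i,j}$ for each $i\in\mathbb Z/N\mathbb Z$ and $j\in[n]$. Draw the keys $w_{i,j}$ independently and uniformly from $\{\pm b^{-1/2}\}^b$.

With $\chi(z)=16(z-\frac12)_+^2$ and $S_0=\infty$, define
$$z_{i,j}=\langle w_{i,j},x_{i,j}\rangle,\qquad s_j=\sum_i\chi(z_{i,j}),\qquad S_j=\sum_{l\ge j}s_l,\qquad\beta_j=e^{-S_j}-e^{-S_{j-1}}.$$

In round $t$, let $i=t\bmod N$. The sample consists of vectors $\xi_{t,1},\dots,\xi_{t,n}$. The vector $\xi_{t,j}$ is obtained by flipping each sign of $w_{i,j}$ independently with probability $(1-\epsilon)/2$. Set $g_t(x,y)=y^2/2$ and
$$f_t(x,y;\xi_t)=3\epsilon\sum_je^{-s_j}-\sum_j\beta_j\langle\xi_{t,j},x_{i,j}\rangle.$$
Then
$$F_t(x)=3\epsilon\sum_je^{-s_j}-\epsilon\sum_j\beta_jz_{i,j}.$$

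**Lemma E.1.** *For all keys, Assumptions 2.1–2.3 hold with $\ell=p=500$, $\mu=M=1$, $\sigma_g=0$, $L=9$, $P_*=P$ and $\omega=\big(\frac1{Pn},\dots,\frac1{Pn^k}\big)$.*

*Proof.* Primes denote derivatives along a line with unit direction. Second derivatives exist except at finitely many points. Let $\theta_j$ be the norm of the part of the direction that lies in link $j$, so that $\sum_j\theta_j^2=1$. Since $(\chi')^2=64\chi$,
$$|s_j'|\le8\sqrt{s_j}\,\theta_j,\qquad|s_j''|\le32\theta_j^2,\qquad|S_j'|\le8\sqrt{S_j},\qquad|S_j''|\le32.$$
From $\beta_j=\int_{S_j}^{S_{j-1}}e^{-\tau}d\tau$ we get
$$\sum_j\beta_j\le1,\qquad\sum_jS_j\beta_j\le1,\qquad e^{-S_{j-1}}s_{j-1}\le\beta_j.$$
Terms containing $e^{-S_0}$ are read as zero. Differentiating,
$$\begin{aligned}\beta_j'&=-S_j'\beta_j+e^{-S_{j-1}}s_{j-1}',\\ \beta_j''&=\big((S_j')^2-S_j''\big)\beta_j+e^{-S_{j-1}}\big(s_{j-1}''-(s_{j-1}')^2-2S_j's_{j-1}'\big).\end{aligned}$$
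Since $e^{-S_{j-1}}|s_{j-1}'|\le8\sqrt{\beta_j}\,\theta_{j-1}$, Cauchy–Schwarz gives
$$\sum_j|\beta_j'|\le16,\qquad\sum_j|\beta_j''|\le96+32+64+128=320.$$
For any unit vectors $\xi_j$, the function $\sum_j\beta_j\langle\xi_j,x_{i,j}\rangle$ is therefore $17$-Lipschitz and $352$-smooth on $\mathcal X$. The same estimates show that $3\epsilon\sum_je^{-s_j}$ is $6$-Lipschitz and $72$-smooth. Also $|F_t|\le1$. This verifies Assumptions 2.1 and 2.2.

The first sum in $F_t$ does not depend on $t$, so $\|\nabla F_s-\nabla F_t\|\le34\epsilon\le9/n$ for all $s,t$. Now let $s-t=Pq$. If $n^k\mid q$, then $F_s=F_t$. Otherwise take the least $l$ with $n^l\nmid q$. Then $q/n^l$ is a non-integer multiple of $1/n$, so $\|(s-t)\omega\|_{\mathbb T}\ge1/n$. This verifies Assumption 2.3. ∎

**Lemma E.2.** *If $x\in\mathcal X$, $s_n(x)=0$ and $0<\alpha\le1$, then $\|\mathcal P_\alpha(x;\nabla F_t(x))\|\ge\epsilon/460$.*

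*Proof.* Regard the $\beta_j$ as functions of $s_1,\dots,s_n$. The derivative $\partial\beta_j/\partial s_l$ equals $-\beta_j$ for $j\le l$, equals $e^{-S_l}$ for $j=l+1$, and vanishes otherwise. Hence $\sum_j|\partial\beta_j/\partial s_l|\le2e^{-S_l}\le2e^{-s_l}$.

The gradient of $F_t$ in block $(i',l)$ is therefore $-\epsilon\tau_{i',l}w_{i',l}$, where
$$e^{-s_l}\chi'(z_{i',l})+\mathbf 1\{i'=i\}\beta_l\le\tau_{i',l}\le81.$$
Let $j$ be the least index such that $s_l<1$ for all $l\ge j$. There are two cases.

- If $S_j\le1$, then $\tau_{i,j}\ge\beta_j\ge e^{-1}(1-e^{-1})>1/5$.
- If $S_j>1$, then $\sum_{l\ge j}\sum_{i'}\tau_{i',l}^2\ge64e^{-2}S_j>1$.

In both cases $\sum_{l\ge j}\sum_{i'}\tau_{i',l}^2\ge1/25$.

Consider one block with $l\ge j$, and drop its indices. Since $s_l<1$, it has $\langle w,x\rangle<3/4$. Let $h=\alpha\epsilon\tau\le21$, and let $x^+$ be the projection of $x+hw$ onto the unit ball. The projection inequality $\langle x+hw-x^+,w-x^+\rangle\le0$ gives
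$$h\big(\tfrac14-\|x^+-x\|\big)\le h\big(1-\langle w,x^+\rangle\big)\le2\|x^+-x\|.$$
Thus $\|x^+-x\|\ge h/92$. Summing squares over these blocks proves the lemma. ∎

### E.2 Proof of Theorem 4.1

Split time into epochs of $Nn^2$ rounds. Since $T\le Nn^3$, there are at most $n$ epochs.

Consider a surrogate game with the same keys, samples and internal randomness. In epoch $j$, its oracle replaces $s_l$ by zero for all $l\ge j$. Then $\beta_l=0$ for $l>j$. So the answers in epoch $j$ depend only on the keys of links $l<j$ and on the vectors $\xi_{t,l}$ with $l\le j$.

Fix a query or decision $x$ made in epoch $j$ of this game, and a key $w_{i,l}$ with $l\ge j$. The point $x$ depends on this key only through at most $n^2$ sample vectors.

Compare with the law under which these vectors are uniform and independent of the key. Under that law, Hoeffding's inequality gives $\Pr(z_{i,l}\ge\frac12)\le e^{-b/8}$. The likelihood ratio has second moment at most $(1+\epsilon^2)^{bn^2}\le e^{b/16}$. By Cauchy–Schwarz, in the surrogate game,
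$$\Pr\big(z_{i,l}\ge\tfrac12\big)\le e^{-b/32}.$$

There are at most $T(Q+1)$ points and $Nn$ keys. By the choice of $b$, with probability at least $1/2$ none of these events occurs. In that case the surrogate and true sample functions agree near every query. By induction the two games coincide, and $s_n(x_t)=0$ for all $t$.

Lemma E.2 now shows that the regret, averaged over the keys, is at least $\frac T2(\epsilon/460)^2$. Some fixed choice of keys attains this bound. Since $n\le2(T/P)^{1/(k+3)}$, the theorem follows. ∎
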